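# Sharp Convergence Rates for Mini-Block AdaGrad with Truncated Newton-Schulz Iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Mini-Block Adaptive Gradient method (MBAG) approximates the square root of an inverse AdaGrad matrix by $N$ Newton-Schulz iterations, reuses it for several steps, and adds momentum. Its existing convergence bound accounts for none of these features. We analyze all three together on smooth nonconvex objectives with bounded stochastic gradients. For fixed problem constants and any partition into at least three groups, one of size at least two, we determine the worst-case best-iterate squared gradient norm up to factors independent of $N$ and the horizon $T$. With $\kappa=(3/2)^N$, it is $\log(eT)/\sqrt T$ for $T\le\kappa^2$ and $\log(eT)/(\kappa\log(eT/\kappa^2))$ afterwards. A fixed depth therefore leaves an error floor of order $(2/3)^N$, and depth $\log_{9/4}T-O(1)$ is necessary and sufficient for the rate of exact roots. A high-probability upper bound needs only bounded noise. We also give a modified update that converges at every fixed depth under bounded variance, with a dimension-free bound.**

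***Index Terms*—Preconditioned gradient, block-diagonal approximation, Newton-Schulz iteration, nonconvex optimization, lower bounds**

## I. Introduction

Full-matrix AdaGrad [2] multiplies each stochastic gradient by $\mathbf G_t^{-1/2}$, where $\mathbf G_t$ accumulates outer products of gradients. This is too expensive for large networks, so practical methods approximate the preconditioner. MBAG, introduced by Lee [1], keeps only small diagonal blocks of $\mathbf G_t$ and maintains their inverses by rank-one updates. It periodically extracts their square roots with a few Newton-Schulz iterations.

For an $L$-smooth objective on $\mathbb R^d$ with gradients bounded by $G$, the main theorem of [1] states that

$$\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{\Delta+\frac{L\eta^2}{2}\,\mathbb E\log\det(\mathbf G_T/\lambda)+2G^2\eta(d+1)/\sqrt\lambda}{\sum_t\gamma_t}.\tag{1}$$

Here $\Delta$ is the initial gap, $\eta$ is the step size, $\mathbf G_0=\lambda I$, and $\gamma_t=\eta\lambda_{\min}(\mathbf G_t^{-1/2})$. The right side is $O(\log T/\sqrt T)$. It does not involve the Newton-Schulz depth, the refresh interval or the momentum.

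The truncated root is hard to treat as a small perturbation. Its relative error depends on the condition number of a block, which can grow linearly in $t$. We instead bound the total variation of the computed preconditioner, uniformly in the depth. Our contributions are as follows.

- Under the assumptions of [1], we prove a bound for every depth, refresh interval and momentum. In the exact case it sharpens the numerator of (1) (Theorem 1). We also obtain the resulting rate with high probability when only the noise is bounded (Theorem 2).
- We prove a matching lower bound in the depth and the horizon, for every partition with at least three groups, one of size at least two (Theorem 3). At any finite depth, there is a fixed problem with i.i.d. noise on which the gradient stays bounded away from zero forever with probability at least $1/2$. Hence (1) does not extend to truncated roots.
- We show that a different use of the same iteration removes the floor under bounded variance, with constants that depend on the depth but not on the dimension (Theorem 4).

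## II. Related Work

The closest analyses are [1] and the recent nonconvex theories of structured AdaGrad. Xie et al. [3] obtain $\tilde O(T^{-1/4})$ bounds on the gradient norm for a class that includes block-diagonal preconditioners. Gratton and Toint [4] allow momentum and unbounded gradients under a cumulative variance condition. Both use an exact inverse root at every step. Nam and Ahn [5] study stale roots in Shampoo through convex regret. Modoranu et al. [6] observe numerically that Frobenius normalization slows root solvers on small eigenvalues. We quantify the effect of this slowdown on the optimizer.

Finite Newton-Schulz depth has mainly been studied for Muon, where the iteration orthogonalizes a momentum matrix. Kim and Oh [7] and Shulgin et al. [8] express its effect through a polar approximation error. Li and Tan [9] review further results, including examples of nonconvergence. In MBAG the iteration acts on an accumulated matrix, and truncation changes how fast the step size decays. To our knowledge, no earlier work gives matching bounds in depth and horizon for an AdaGrad-type method.

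Several of our tools are standard. We use the log-determinant inequality of [10] and the shifted iterate for momentum, as in [11]. Theorem 4 adapts the argument of Ward et al. [12], and its update is related to grafting [13]. Algorithm-specific lower bounds for SGD appear in [14]. The mechanism of our construction is modeled on the Brownian ratchet [15].

## III. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms. The coordinates are partitioned into groups $\pi\in\Pi$ of size at most $\tau$, and a superscript $\pi$ selects a group. Let $\nabla_t=\nabla f(\theta_t)$, and let $\mathcal F_t$ be the history through step $t$.

For a depth $N\in\{0,1,\dots,\infty\}$, put

$$\kappa=(3/2)^N,\qquad \rho(s)=\min\{s^{-1/2},\kappa/s\},\qquad \Gamma_T=\sum_{t=1}^T\rho(t),$$

$$R_N(T)=\begin{cases}\dfrac{\log(eT)}{\sqrt T},&T\le\kappa^2,\\[2mm] \dfrac{\log(eT)}{\kappa\log(eT/\kappa^2)},&T\ge\kappa^2.\end{cases}$$

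For finite $N$, let $R_N(\infty)=1/\kappa$, which is the limit of $R_N(T)$. We have $\Gamma_T\le\int_0^T\rho\le3\Gamma_T$, and $R_N$ is nonincreasing on $[e,\infty)$ and on $[\kappa^2,\infty)$. It follows that, with absolute constants,

$$R_N(T)\asymp\frac{\log(eT)}{\Gamma_T},\qquad R_N(T)\le2R_N(t)\quad(1\le t\le T).\tag{2}$$

We will also use $\rho(Ks)\ge\rho(s)/K$ for $K\ge1$.

### B. A Maximal Inequality

Let $\xi_i$ be martingale differences with $|\xi_i|\le c_i$, where $c_i$ is predictable. Fix $\vartheta>0$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-\delta$,

$$\sum_{i\le t}\xi_i\le\frac\vartheta2\sum_{i\le t}c_i^2+\frac{\log(1/\delta)}\vartheta\qquad\text{for all }t.\tag{3}$$

## IV. MBAG with a Truncated Root

### A. The Algorithm

For $0\prec A\preceq I$, the Newton-Schulz iteration [16] starts at $X_0=A$, $Y_0=I$ and sets

$$X_{n+1}=\tfrac12X_n(3I-Y_nX_n),\qquad Y_{n+1}=\tfrac12(3I-Y_nX_n)Y_n.$$

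Following [1], define $\mathrm{NS}(H)=\|H\|_F^{1/2}X_N$, computed from $A=H/\|H\|_F$. For $N=\infty$ this is $H^{1/2}$.

Let $k\ge1$ be the refresh interval and $t^\circ=k\lfloor t/k\rfloor$ the latest refresh time. All computations are in exact arithmetic.

> **Algorithm 1: MBAG [1]**
>
> **Input:** $\theta_1$, $\Pi$, $\eta>0$, $\lambda>0$, $\beta\in[0,1)$, $k$, $N$.
>
> Set $v_0=0$, $\mathbf G_0=\lambda I$ and $P_0^\pi=\mathrm{NS}(I/\lambda)$. For $t=1,2,\dots$:
>
> 1. Draw $g_t=\nabla_t+\zeta_t$.
> 2. For each group, set $\mathbf G_t^\pi=\mathbf G_{t-1}^\pi+g_t^\pi(g_t^\pi)^\top$ and $H_t^\pi=(\mathbf G_t^\pi)^{-1}$.
> 3. For each group, set $P_t^\pi=\mathrm{NS}(H^\pi_{t^\circ})$.
> 4. Set $u_t=P_tg_t$, $v_t=\beta v_{t-1}+u_t$ and $\theta_{t+1}=\theta_t-\eta v_t$.

The matrices $\mathbf G_t,H_t,P_t$ are block diagonal. Define

$$s_t=\lambda+\sum_{i\le t}\|g_i\|^2,\qquad D_t=\log\det(\mathbf G_t/\lambda),\qquad d_t=\operatorname{tr}\big(I-\sqrt\lambda\,\mathbf G_t^{-1/2}\big).$$

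The effective dimension $d_t$ satisfies $d_t\le\min\{d,D_t/2\}$.

### B. The Computed Square Root

Let $p_0(x)=x$ and $p_{n+1}=p_n(3-p_n^2)/2$. By induction, an eigenvalue $x^2$ of $A$ becomes $xp_n(x)$ in $X_n$ and $p_n(x)/x$ in $Y_n$. The polynomial $p_N$ is a composition of increasing concave maps of $[0,1]$ that fix both endpoints, and $p_N'(0)=\kappa$. Thus

$$x\le p_N(x)\le\min\{1,\kappa x\},\qquad 0\le xp_N'(x)\le1.\tag{4}$$

**Lemma 1.** *Let $\mathbf G\succeq\lambda I$ be a block, $r=\|\mathbf G^{-1}\|_F^{1/2}$ and $P=\mathrm{NS}(\mathbf G^{-1})$. Then $P$ shares the eigenvectors of $\mathbf G$. An eigenvalue $s$ of $\mathbf G$ corresponds to an eigenvalue of $P$ in*

$$[2^{-1/2},1]\cdot\min\{s^{-1/2},\kappa/(rs)\}.$$

*In particular,*

$$(2\lambda)^{-1/2}\tau^{-1/4}\rho(\|\mathbf G\|/\lambda)\,I\preceq P\preceq\mathbf G^{-1/2}.$$

*If $\lambda$ is an eigenvalue of $\mathbf G$, the eigenvalue of $P$ corresponding to $s$ is at most $\lambda^{-1/2}\rho(s/\lambda)$.*

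*Proof.* The case $N=\infty$ is immediate. Otherwise the eigenvalue is $s^{-1/2}p_N(s^{-1/2}/r)$, and (4) gives the upper bound.

For the lower bound, put $\phi(y)=y/\sqrt{1+y^2}$. The inequality $\phi(y)(3-\phi(y)^2)/2\ge\phi(3y/2)$ is equivalent to

$$(1+2y^2/3)^2(1+9y^2/4)\ge(1+y^2)^3,$$

which holds coefficient by coefficient. Since $x\ge\phi(x)$, induction gives $p_N(x)\ge\phi(\kappa x)\ge2^{-1/2}\min\{1,\kappa x\}$.

The remaining claims follow from $\lambda_{\min}(\mathbf G)^{-1/2}\le r\le\tau^{1/4}\lambda_{\min}(\mathbf G)^{-1/2}$. ∎

Thus a single direction that receives no gradient can change the step size elsewhere in its block from order $t^{-1/2}$ to order $\kappa/t$.

### C. Variation of the Preconditioner

Let $\chi=3$ for finite $N$, and let $\chi=1$ for $N=\infty$.

**Lemma 2.** *If $S\succeq S'\succ0$, then $\|\mathrm{NS}(S^2)-\mathrm{NS}(S'^2)\|\le\chi\operatorname{tr}(S-S')$. Consequently,*

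$$\sum_{i\le t}\|P_i-P_{i-1}\|\le\frac{\chi d_t}{\sqrt\lambda},\qquad \sum_{i>t}\|P_i^\pi-P_{i-1}^\pi\|\le\chi\operatorname{tr}\big((\mathbf G^\pi_{t^\circ})^{-1/2}\big).$$

*Proof.* Only finite $N$ needs an argument. Put $\psi_r(s)=sp_N(s/r)$. Then $\mathrm{NS}(S^2)=\psi_r(S)$, where $r$ is the Schatten 4-norm of $S$. The corresponding norm $r'$ of $S'$ satisfies $0\le r-r'\le\operatorname{tr}(S-S')$.

By (4), $|\partial_s\psi_r(s)|\le2$ and $|\partial_r\psi_r(s)|\le1$ for $0\le s\le r$. Let $(s_i,e_i)$ and $(s'_j,e'_j)$ be the eigenpairs of $S$ and $S'$. Then

$$\|\psi_r(S)-\psi_r(S')\|_F^2=\sum_{i,j}\big(\psi_r(s_i)-\psi_r(s_j')\big)^2\langle e_i,e_j'\rangle^2\le4\|S-S'\|_F^2.$$

Also $\|S-S'\|_F\le\operatorname{tr}(S-S')$ and $\|\psi_r(S')-\psi_{r'}(S')\|\le r-r'$. This proves the first claim.

The matrices $\mathbf G_t^{-1/2}$ decrease in the semidefinite order, because the square root is operator monotone. Both sums therefore telescope. ∎

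### D. A Variant Without the Floor

The variant **MBAG-Y** uses the other output of the iteration. At step $t$, put $j=(t-1)^\circ$ and let $M_t^\pi$ be $Y_N$ computed from $A=\mathbf G^\pi_j/s_j$. Replace $u_t$ in Algorithm 1 by

$$u_t=M_tg_t/\sqrt{s_t}.$$

This needs one additional scalar and no matrix inverse. The matrix $M_t$ is predictable, and $I\preceq M_t\preceq\kappa I$ by (4). As $N\to\infty$, the preconditioner tends to $\sqrt{s_j/s_t}\,\mathbf G_j^{-1/2}$.

## V. Convergence Analysis

We use the following assumptions.

- A1 **Differentiability.** The function $f$ is continuously differentiable, and $f(\theta_1)-f^*\le\Delta$, where $f^*=\inf f$.
- A2 **Smoothness.** The gradient $\nabla f$ is $L$-Lipschitz.
- A3 **Bounded gradient.** $\|\nabla f\|\le G$ and $\|g_t\|\le G$.
- A4 **Centered noise.** $\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0$.

These are the assumptions of [1], with independence of the noise relaxed to A4. Put

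$$a=\frac\eta{1-\beta},\qquad b=\frac{1+\beta}{2(1-\beta)},\qquad q_t=\nabla_t^\top P_{t-1}\nabla_t.$$

Constants $c,C>0$ may depend on $\eta,\lambda,\beta,k,\Pi,L,\Delta$ and on the gradient or noise bound. **They never depend on $N$ or $T$.**

### A. Main Results

**Theorem 1.** *Under A1–A4, Algorithm 1 satisfies, for all $N$ and $T$,*

$$a\,\mathbb E\sum_{t=1}^Tq_t\le\Delta+La^2b\,\mathbb ED_T+G^2\Big(\frac{\chi a}{\sqrt\lambda}+\frac{2(k-1)La^2b}\lambda\Big)\mathbb Ed_T.\tag{5}$$

*Consequently, $\min_{t\le T}\mathbb E\|\nabla_t\|^2\le CR_N(T)$.*

For $N=\infty$, $k=1$ and $\beta=0$, the left side of (5) is at least $\mathbb E\sum_t\gamma_t\|\nabla_t\|^2$. The right side is the numerator of (1) with $2(d+1)$ reduced to $\mathbb Ed_T$.

**Theorem 2.** *Assume A1, A2, A4 and $\|\zeta_t\|\le\sigma$. For $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\min\Big\{1,\min_{t\le T}\|\nabla_t\|^2\Big\}\le\frac{C\log(eT/\delta)}{\Gamma_T}\qquad\text{for all }T,$$

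*where $C$ does not depend on $\delta$.*

Our constant in Theorem 2 is exponential in $dk$, whereas the one in Theorem 1 is polynomial.

**Theorem 3.** *Fix $\eta,\lambda,L,G,\Delta>0$, $\beta\in[0,1)$ and $k\ge1$. Let $\Pi$ have at least three groups, one of size at least two. There is $c>0$ with the following property. For every $N$ and $T$, some problem satisfying A1–A4, with i.i.d. noise, makes Algorithm 1 obey*

$$\Pr\Big(\inf_{t\le T}\|\nabla_t\|^2\ge cR_N(T)\Big)\ge\tfrac12.$$

*For finite $N$, this includes $T=\infty$, with $R_N(\infty)=(2/3)^N$.*

For these partitions, Theorems 1 and 3 show that the worst-case value of $\min_{t\le T}\mathbb E\|\nabla_t\|^2$ is $\Theta(R_N(T))$. For $T\ge\kappa^2$, its ratio to the exact-root rate has order $y/\log(ey^2)$, where $y=\sqrt T/\kappa$. This ratio is bounded exactly when $N\ge\log_{9/4}T-O(1)$. For the depths $5$ and $7$ used in [1], $\kappa^2$ is about $58$ and $292$.

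**Theorem 4.** *Assume A1, A2, A4 and $\mathbb E[\|\zeta_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2$. For finite $N$, let*

$$B_T=\frac{2\Delta}a+2(\kappa\sigma+\kappa^2Lab)\log\Big(1+\frac T\lambda\big(\sigma^2+(\sqrt{2L\Delta}+La\kappa T)^2\big)\Big).$$

*For every $k$ and $\Pi$, MBAG-Y satisfies*

$$\mathbb E\Big(\frac1T\sum_{t\le T}\|\nabla_t\|^2\Big)^{1/2}\le\frac{\sqrt2B_T+\sqrt{B_T}\,(\lambda+3\sigma^2T)^{1/4}}{\sqrt T}.$$

*If A3 also holds, then $\frac1T\sum_{t\le T}\mathbb E\|\nabla_t\|^2\le B_T\sqrt{\lambda+\sigma^2+G^2T}/T$.*

At fixed depth, the last bound is $O(\log T/\sqrt T)$. Neither bound involves $d$, $\tau$ or $k$.

### B. A Descent Inequality

Let $z_t=\theta_t-a\beta v_{t-1}$ and $U_t=\sum_{i\le t}\|u_i\|^2$.

**Lemma 3.** *Under A2, both algorithms satisfy $z_{t+1}=z_t-au_t$ and*

$$f(z_{t+1})\le f(\theta_1)-a\sum_{i\le t}\langle\nabla_i,u_i\rangle+La^2bU_t.\tag{6}$$

*Algorithm 1 also satisfies*

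$$U_t\le D_t+\sum_{i\le t}\|H_{i^\circ}-H_i\|\,\|g_i\|^2,\qquad\sum_{i\le t}\|H_{i^\circ}-H_i\|\le\frac{2(k-1)d_t}\lambda.\tag{7}$$

*Proof.* The recursion for $z_t$ follows from $\eta+a\beta=a$. Smoothness gives

$$f(z_{i+1})\le f(z_i)-a\langle\nabla_i,u_i\rangle+La^2\big(\beta\|v_{i-1}\|\|u_i\|+\tfrac12\|u_i\|^2\big).$$

Young's convolution inequality gives $\sum_{i\le t}\|v_i\|^2\le U_t/(1-\beta)^2$. Summing and applying Cauchy-Schwarz proves (6).

By Lemma 1, $\|u_i\|^2\le g_i^\top H_{i^\circ}g_i$. In each block, the matrix determinant lemma gives

$$(g_i^\pi)^\top H_i^\pi g_i^\pi=1-\frac{\det\mathbf G^\pi_{i-1}}{\det\mathbf G^\pi_i}\le\log\frac{\det\mathbf G^\pi_i}{\det\mathbf G^\pi_{i-1}}.$$

This proves the first part of (7). For the second, bound each norm by $\operatorname{tr}(H_{i^\circ}-H_i)$. Each increment $\operatorname{tr}(H_{j-1}-H_j)$ is counted at most $k-1$ times, and $\operatorname{tr}(H_0-H_t)\le2d_t/\lambda$. ∎

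### C. Proofs of the Upper Bounds

For Algorithm 1 we use the decomposition

$$\langle\nabla_t,u_t\rangle=q_t+\nabla_t^\top P_{t-1}\zeta_t+\nabla_t^\top(P_t-P_{t-1})g_t.\tag{8}$$

*Proof of Theorem 1.* The middle term of (8) has mean zero. By Lemma 2, the last terms sum to at least $-\chi G^2d_T/\sqrt\lambda$. Substituting this and (7) into (6) gives (5).

Lemma 1 and $s_{t-1}\le\lambda+G^2t$ give $q_t\ge c\rho(t)\|\nabla_t\|^2$. Also $D_T\le d\log(1+TG^2/\lambda)$. The rate follows from (2). ∎

*Proof of Theorem 2.* Put

$$\Xi_t=1+f(z_{t+1})-f^*+U_t,\qquad W_t=\|P_t-P_{t-1}\|+\|H_{t^\circ}-H_t\|.$$

Lemmas 2 and 3 give $\sum_tW_t\le C$ on every path. We have $\|\nabla f(z_t)\|^2\le2L(f(z_t)-f^*)$ and $\|\theta_t-z_t\|^2\le CU_{t-1}$. Hence $\|\nabla_t\|^2+\|g_t\|^2\le C\Xi_{t-1}$.

The middle term of (8) has square at most $\sigma^2q_t/\sqrt\lambda$. Apply (3) to its negative with $\vartheta=\sqrt\lambda/\sigma^2$. By (6)–(8), with probability at least $1-\delta$, for all $t$,

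$$\Xi_t+\frac a2\sum_{i\le t}q_i\le C\big(\log(e/\delta)+D_t\big)+C\sum_{i\le t}W_i\Xi_{i-1}.$$

Let $Z_T=\max_{0\le t\le T}\Xi_t+\sum_{t\le T}q_t$. Since $D_t$ is nondecreasing, the discrete Gronwall inequality yields $Z_T\le C(\log(e/\delta)+D_T)$. Moreover, $D_T\le d\log(1+CTZ_T)$. Absorbing the term $\log Z_T$ gives $Z_T\le C\log(eT/\delta)$.

Let $\varepsilon^2$ be the left side of the claimed bound, and assume that it is positive. For $t\le T$, put $x_t=\varepsilon^{-2}\sum_{i\le t}\|\nabla_i\|^2$. Then $x_t\ge t$, and so $s_t\le C(1+x_t)$. By Lemma 1,

$$\sum_{t\le T}q_t\ge c\varepsilon^2\sum_{t\le T}(x_t-x_{t-1})\rho(1+x_{t-1})\ge c\varepsilon^2\int_0^T\rho(1+x)\,dx\ge\frac c2\varepsilon^2\Gamma_T.$$

Comparing with the bound on $Z_T$ completes the proof. ∎

*Proof of Theorem 4.* Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$. Put

$$\tilde s_t=s_{t-1}+\|\nabla_t\|^2+\sigma^2,\qquad \tilde q_t=\nabla_t^\top M_t\nabla_t/\sqrt{\tilde s_t}.$$

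The triangle inequality gives $|\sqrt{s_t}-\sqrt{\tilde s_t}|\le(\|\zeta_t\|^2+\sigma^2)^{1/2}$. Cauchy-Schwarz and $\tilde s_t\ge\sigma^2$ then give

$$\mathbb E_t\langle\nabla_t,u_t\rangle\ge\tilde q_t-\Big(2\kappa\sigma\,\tilde q_t\,\mathbb E_t\frac{\|g_t\|^2}{s_t}\Big)^{1/2}\ge\frac{\tilde q_t}2-\kappa\sigma\,\mathbb E_t\frac{\|g_t\|^2}{s_t}.$$

We have $\|u_t\|^2\le\kappa^2\|g_t\|^2/s_t$ and $\sum_{t\le T}\|g_t\|^2/s_t\le\log(s_T/\lambda)$. Each step has length at most $a\kappa$, so $\|\nabla_t\|\le\sqrt{2L\Delta}+La\kappa T$. Therefore (6) and Jensen's inequality show that $Q=\sum_{t\le T}\|\nabla_t\|^2/\sqrt{\tilde s_t}$ satisfies $\mathbb EQ\le B_T$.

Under A3, $\tilde s_t\le\lambda+\sigma^2+G^2T$, which proves the second claim. In general, put $X=\sum_{t\le T}\|\nabla_t\|^2$ and $Z=\lambda+\sigma^2+2\sum_{t\le T}\|\zeta_t\|^2$. Then $X\le Q\sqrt{Z+2X}$, so $\sqrt X\le\sqrt2Q+Q^{1/2}Z^{1/4}$. Take expectations, and use Cauchy-Schwarz with $\mathbb EZ\le\lambda+3\sigma^2T$. ∎

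## VI. Worst-Case Instances

This section proves Theorem 3. Two groups form a ratchet that uses noise to raise the objective by order $\log t$. A third group descends a slope $\varepsilon$, but the truncated root limits its decrease to about $\varepsilon^2\Gamma_t$. When the rise is larger, the iterates never reach the bottom of the slope.

### A. Construction

Choose groups $\pi_1,\pi_2,\pi_3$ with $|\pi_3|\ge2$, and call their first coordinates $x,y,w$. Write $\bar x_t,\bar y_t,\bar w_t$ for the corresponding coordinates of $z_t$. With $\sigma=G/4$, let

$$\zeta_t=\sigma\nu_te_{I_t}+\sigma\nu_t'e_w.$$

Here $I_t$ is uniform on $\pi_2$, the variables $\nu_t,\nu_t'$ are uniform signs, and all are independent.

We will choose, in order, a large $\Omega\ge1$, a small $\mu>0$, a large integer $j_0$, and a small $\varepsilon\in(0,\sigma/2]$. The constants $c,C$ are independent of these four choices. Whenever we take $\mu$ small, the threshold may depend on $\Omega$, but not on $j_0,\varepsilon,N$ or $T$.

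For integers $j\ge1$, put

$$\omega_j=\Omega\,2^{\lfloor\log_4j\rfloor},\qquad V_j(y)=2\log j+\frac{4(-1)^{j+1}}j\cos(\omega_jy).$$

Fix a smooth nondecreasing $h$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For $x\ge1$ with $x^2\in[j,j+1]$, define

$$F(x,y)=-2\log x+V_j(y)+h(x^2-j)\big(V_{j+1}(y)-V_j(y)\big).$$

For $x<1$, let $F$ be $V_1(y)$ plus a fixed $C^2$ extension of $-2\log x$ with bounded first and second derivatives.

We have $|V_{j+1}-V_j|\le10/j$, $|V_j'|\le4\Omega/\sqrt j$ and $|V_j''|\le4\Omega^2$. Differentiation gives $\|\nabla F\|\le C\Omega$ and $\|\nabla^2F\|\le C\Omega^2$ everywhere. For $x\ge1$,

$$|F-2\log x|\le C,\qquad|\partial_xF|\le C/x,\qquad|\partial_yF|\le C\Omega/x.\tag{9}$$

Let $\Lambda_j=\{y:\cos(\omega_jy)=(-1)^{j+1}\}$, a lattice with spacing less than $7/\omega_j$. Let $O_j$ be its closed neighborhood of radius $1/(2\omega_j)$.

The frequency can change between $j$ and $j+1$ only for odd $j$, and then it doubles. So on $O_j$, both $(-1)^{j+1}\cos(\omega_jy)$ and $(-1)^{j+1}\cos(\omega_{j+1}y)$ are at least $\cos1>1/2$. It follows that $V_{j+1}\le V_j$ on $O_j$. Hence, for $x\ge1$,

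$$\partial_xF\le-2/x\quad\text{if }x^2\in[j,j+\tfrac12],\ \text{ or if }x^2\in[j,j+\tfrac32]\text{ and }y\in O_j.\tag{10}$$

Start at $x_1=\sqrt{j_0+1/4}$, with all other coordinates zero. Define

$$\varphi(\theta)=\mu\big(F(x,y)-F(x_1,0)\big)-\varepsilon w+\Delta/2,\qquad f=\Phi\circ\varphi.$$

Here $\Phi$ is a fixed smooth function with $0\le\Phi'\le1$. It is the identity on $[0,\infty)$ and is constant on $(-\infty,-\Delta/2]$. Then $f$ attains its minimum and $f(\theta_1)-f^*\le\Delta$. For small $\mu$ and $\varepsilon$, we have $\|\nabla f\|\le G/2$ and $\|\nabla^2f\|\le L$. Thus A1–A4 hold.

We analyze Algorithm 1 run on $\varphi$. If $\varphi(\theta_t)\ge0$ for all $t\le T$, this run agrees with the run on $f$, and $\|\nabla f(\theta_t)\|\ge\varepsilon$ for all $t\le T$. In the run on $\varphi$, the groups $\pi_1,\pi_2$ evolve independently of $\pi_3$ and $\varepsilon$.

### B. The Ratchet

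**Lemma 4.** *There are $\Omega,\mu,j_0$ and $c_1>0$, independent of $N$, such that with probability at least $5/8$,*

$$\mu\big(F(x_t,y_t)-F(x_1,0)\big)+\Delta/2\ge c_1\log(et)\qquad\text{for all }t.$$

*Proof.* **Step 1: the ratchet does not slip back.** The block $P_t^{\pi_1}$ is diagonal. By Lemma 1, its first entry $\alpha_t$ satisfies

$$c/m_t\le\alpha_t\le\lambda^{-1/2},\qquad m_t=\lambda+\mu^2\sum_{i\le t}\big(\partial_xF(x_i,y_i)\big)^2.$$

Define the level $J_t=\lfloor\bar x_t^2-1/10\rfloor$, so that $J_1=j_0$. We show by induction that $\bar x_t>0$, that $J_t$ is nondecreasing, and that $|v^x_{t-1}|\le K\mu/\bar x_t$ for a constant $K$.

Suppose this holds up to time $t$. For small $\mu$, it gives

$$x_t\ge1,\qquad \tfrac12\le x_t/\bar x_t\le2,\qquad|x_t^2-\bar x_t^2|\le\tfrac1{10}.$$

By (9), $|u_t^x|\le C_1\mu/\bar x_t$, with $C_1$ independent of $K$. So for small $\mu$, we have $\bar x_{t+1}>0$ and $|\bar x_{t+1}^2-\bar x_t^2|\le1/10$. Take $K=2C_1/(1-\beta)$. For small $\mu$,

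$$|v_t^x|\le(\beta K+C_1)(1+aC_1\mu)\,\mu/\bar x_{t+1}\le K\mu/\bar x_{t+1}.$$

Now let $j=J_t$. If $\bar x_t^2\le j+2/5$, then $x_t^2\in[j,j+1/2]$, and $\bar x$ increases by (10). Otherwise $\bar x_{t+1}^2\ge j+3/10$. In both cases $J_{t+1}\ge j$, which closes the induction.

When $J_t=j$, we have $x_t^2\in[j,j+6/5]$. So (10) also gives

$$J_t=j\ \text{ and }\ y_t\in O_j\quad\Longrightarrow\quad\bar x_{t+1}^2-\bar x_t^2\ge2a\mu\alpha_t.\tag{11}$$

**Step 2: the second group is well conditioned.** Fix an index in $\pi_2$ and integers $t\ge0$, $n\ge1$. Consider the event that the index occurs fewer than $n/(2\tau)-K'\log(2+t)$ times among $I_{t+1},\dots,I_{t+n}$. By Hoeffding's inequality, its probability is at most

$$e^{-n/(2\tau^2)}(2+t)^{-2K'/\tau}.$$

For a large constant $K'$, with probability at least $7/8$ none of these events occurs. Condition on such an index sequence. The signs remain independent and uniform.

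For vectors $p,p'$, we have $(p+p')(p+p')^\top\succeq\frac12pp^\top-p'p'^\top$. Apply this to the noise and the true gradient in $\pi_2$. For small $\mu$, it gives

$$\mathbf G_t^{\pi_2}\succeq\big(\sigma^2t/(8\tau)-C\big)I.$$

Since also $\mathbf G_t^{\pi_2}\succeq\lambda I$ and the gradients are bounded, all its eigenvalues have order $t+1$. Lemmas 1 and 2 now yield

$$\frac c{\sqrt t}I\preceq P_{t-1}^{\pi_2}\preceq\frac C{\sqrt t}I,\qquad\sum_{i\ge t}\|P_i^{\pi_2}-P_{i-1}^{\pi_2}\|\le\frac C{\sqrt t}.\tag{12}$$

Summing the geometric momentum weights gives

$$|y_{t+1}-y_t|+|\bar y_t-y_t|\le C/\sqrt t.\tag{13}$$

**Step 3: the first step size decays slowly.** Apply Lemma 3 to $\mu F$ on the groups $\pi_1,\pi_2$. Its smoothness constant is at most $C\mu\Omega^2$, and $U_t\le C\log(et)$ by (7). Step 1 and (9) give $F(\bar x_{t+1},\bar y_{t+1})\ge F(x_1,0)-C$. Therefore

$$\sum_{i\le t}\alpha_i(m_i-m_{i-1})+\sum_{i\le t}\mu\,\partial_yF(x_i,y_i)\,u_i^y\le C+C\mu\Omega^2\log(et).$$

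Decompose the second sum as in (8). Its quadratic part is nonnegative, and its variation part is at least $-C$ by (12). Its martingale increments are bounded by $C\mu\Omega/\sqrt i$. By (3) with $\vartheta=1$, with conditional probability at least $7/8$, the second sum is at least $-C-C\mu^2\Omega^2\log(et)$ for all $t$.

For small $\mu$ we have $m_i\le2m_{i-1}$, so $\alpha_i(m_i-m_{i-1})\ge c\log(m_i/m_{i-1})$. On the event just described, $\log(m_t/\lambda)\le C+C\mu\Omega^2\log(et)$. Decreasing $\mu$ if necessary, we obtain

$$\alpha_t\ge ct^{-1/12}\qquad\text{for all }t.\tag{14}$$

**Step 4: the walker often moves far.** Let $n=2^l$. Divide the epoch $[8^l,8^{l+1}]$ into $7n^2$ windows $[t,t+n]$. For each window, put

$$\mathcal M=-a\sum_{i=t}^{t+n/2-1}e_y^\top P_{i-1}\zeta_i.$$

By (12), these martingale increments are bounded by $Cn^{-3/2}$. Their conditional variance is at least $cn^{-3}$ whenever $I_i$ is the index of $y$. For large $l$, this happens at least $n/(8\tau)$ times, by Step 2.

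Given $\mathcal F_{t-1}$, the second moment of $\mathcal M$ is therefore at least $cn^{-2}$. Its fourth moment is at most $Cn^{-4}$ by Azuma's inequality. The Paley-Zygmund inequality gives

$$\Pr\big(|\mathcal M|\ge c_*/n\mid\mathcal F_{t-1}\big)\ge c_*,$$

where $c_*\in(0,1)$ is independent of $\Omega,\mu,j_0,N$.

Call a window *good* if $|\mathcal M|\ge c_*/n$. By the Azuma-Hoeffding inequality, an epoch contains fewer than $3c_*n^2$ good windows with probability at most $\exp(-4c_*^2n^2)$. For large $l_0$, with conditional probability at least $7/8$, every epoch $l\ge l_0$ contains at least $3c_*4^l$ good windows.

**Step 5: good windows advance the ratchet.** Fix $\Omega=28c_*^{-3/2}$. Then fix $\mu$ small enough for all earlier requirements, for $\mu\Omega\le1$, and for $\mu(F(x_t,y_t)-F(x_1,0))\ge\mu\log(J_t/j_0)-\Delta/4$. The last requirement can be met by (9) and $x_t^2\ge J_t$.

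Work on the events of Steps 3 and 4. We claim that, for large $l$, a good window starting at level $j\in[c_*n^2,4c_*n^2]$ ends at a higher level.

Suppose the level stays equal to $j$. Then $\mu|\partial_yF|\le C/n$ throughout the window, by (9). Over its first half, the true gradient contributes at most $Cn^{-3/2}$ to the displacement of $y$. By (12) and (13), the same bound holds for the variation of the preconditioner and for the momentum shift. Hence, for large $l$,

$$|y_{t+n/2}-y_t|\ge\frac{c_*}n-Cn^{-3/2}\ge\frac{c_*}{2n}\ge\frac7{\omega_j}.$$

The last inequality uses $\omega_j\ge\Omega\sqrt j/2$ and the choice of $\Omega$.

Thus $y$ crosses a point of $\Lambda_j$, and by (13) some iterate in the first half of the window lies within $Cn^{-3/2}$ of it. During the next $\lceil n^{1/3}\rceil$ steps, $y$ stays within $Cn^{-7/6}$ of that point. Since $\omega_j\le2\Omega n$, these iterates lie in $O_j$ for large $l$. By (11) and (14), $\bar x^2$ then increases by at least

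$$c\mu\,n^{1/3}n^{-1/4}=c\mu\,n^{1/12}.$$

This exceeds $1$ for large $l$, contradicting the constancy of the level.

None of the thresholds on $l$ depends on $j_0$ or $N$. Choose $l_0$ above all of them and set $j_0=4^{l_0}$. Induction over epochs gives $J_{8^l}\ge c_*4^l$ for $l\ge l_0$. Indeed, during an epoch, either the level exceeds $c_*4^{l+1}$ or each of at least $3c_*4^l$ good windows raises it. Consequently,

$$J_t\ge\max\{j_0,\ c_*t^{2/3}/4\}\qquad\text{for all }t.$$

The left side in the lemma is at least $\Delta/4+\mu\log(J_t/j_0)$, which is at least $c_1\log(et)$ for some $c_1>0$. The three exceptional events have total probability at most $3/8$. ∎

### C. The Slow Group

*Proof of Theorem 3.* The stochastic gradient in $\pi_3$ is $(\sigma\nu_t'-\varepsilon)e_w$. So $\mathbf G_t^{\pi_3}$ is diagonal, and its first entry is at least $\lambda+\sigma^2t/4$. Since $|\pi_3|\ge2$, it also has the eigenvalue $\lambda$. By the last claim of Lemma 1, the first entry $\alpha_t'$ of $P_t^{\pi_3}$ satisfies $\alpha'_t\le C\rho(t+1)$.

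We have

$$\bar w_{t+1}=a\varepsilon\sum_{i\le t}\alpha_i'-a\sigma\sum_{i\le t}\alpha_{i-1}'\nu_i'-a\sigma\sum_{i\le t}(\alpha_i'-\alpha_{i-1}')\nu_i'.$$

The last sum is bounded by Lemma 2. The middle sum is a martingale with increments at most $C/\sqrt i$. Also $|w_t-\bar w_t|\le C$. By (3), with probability at least $7/8$,

$$w_t\le C\varepsilon\Gamma_t+C\log(et)\qquad\text{for all }t.$$

Choose $\varepsilon^2=c_2R_N(T)$, with $c_2\le1$ small. By (2), $\varepsilon\le\sqrt{2c_2}$ and $R_N(T)\Gamma_t\le C\log(et)$ for $t\le T$. This includes $T=\infty$ when $N$ is finite. For a sufficiently small $c_2$, independent of $N$ and $T$,

$$\varepsilon w_t\le C\sqrt{c_2}\,\log(et)\le c_1\log(et)\qquad(t\le T).$$

Together with Lemma 4, this gives $\varphi(\theta_t)\ge0$ for all $t\le T$, with probability at least $1/2$. On that event, $\|\nabla f(\theta_t)\|^2\ge c_2R_N(T)$ for all $t\le T$. ∎

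## VII. Conclusion

We analyzed MBAG with its truncated root, periodic refresh and momentum. Under A1–A4, and for partitions with at least three groups, one of size at least two, its worst-case rate is $\Theta(R_N(T))$. Fixed momentum and refresh intervals affect only the constants, while a fixed depth creates a floor of order $(2/3)^N$. The floor can be avoided by using a depth logarithmic in the horizon, or by switching to MBAG-Y.

The bounds are sharp in $N$ and $T$. We do not claim sharp dependence on the other parameters, and the lower bound does not cover partitions with one or two groups or with only singleton groups.
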